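# A Short Proof of Convergence of the Decentralized Multi-block ADMM for Demand-side Frequency Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible loads can help balance a power grid by sharing a change in generation at the least total disutility. Brooks, Hager, and Zhu proposed a decentralized multi-block alternating-direction method of multipliers (DM-ADMM) for this task and proved that it converges for strongly convex, possibly nonsmooth disutilities. In this work, we give a short proof of their theorem. Each load's new consumption does at least as well in its own subproblem as its optimal consumption would. This observation and the inequality $2|ab|\le a^2+b^2$ show that the Lagrangian gaps are summable, which gives convergence of the residual, the iterates, and the objective value together. The proof uses no subgradients and covers a larger range of penalty parameters. An example shows that some bound on the penalty is necessary, even for the residual.

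## I. Introduction

After a sudden change in generation, the frequency of a power grid drifts away from its nominal value. Every load can measure this drift, so flexible loads can help restore balance without a central coordinator. Zhao, Topcu, and Low [1] used such measurements in a dual algorithm for smooth consumer disutilities. Brooks, Hager, and Zhu [2] introduced the DM-ADMM algorithm, which also accepts nonsmooth disutilities. Their main theorem states that it converges when the measurements are exact, the total disutility is strongly convex, and the penalty is small.

The proof in [2] follows the pattern of the two-block analysis in Boyd *et al.* [3, Appendix A]. It starts from subgradient optimality conditions, completes several squares to build a Lyapunov function in the primal and dual variables, and controls the differences of successive primal iterates by Jensen's inequality. This gives convergence of the residual. A second pass with a slack parameter treats the iterates, and a third step treats the objective value.

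Related analyses are also based on first-order optimality conditions. Deng *et al.* [4] and Choi and Choi [5] study a proximal version of the parallel ADMM, under conditions that require nonzero proximal terms in the present problem. Ma *et al.* [6] prove a general theorem on the primal-dual hybrid gradient (PDHG) method. After a change of variables, it gives convergence of the DM-ADMM iterates in the best possible range of penalties (see Section V). Their proof passes through an equivalence with an indefinite proximal ADMM, a spectral decomposition, and a separate convergence theorem for that method.

In this work, we only compare two values of each load's subproblem. The error caused by updating the loads in parallel then appears as a sum over pairs of distinct loads, and a termwise estimate bounds it by a fraction of two consecutive Lagrangian gaps. No optimality conditions, differences of primal iterates, or slack parameter are needed, and a single summation proves all three conclusions.

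The ingredients are familiar. Comparing values with the optimum and telescoping the squared multiplier error are classical steps in the analysis of dual ascent, and the latter also appears in [2], [3]. Using strong convexity to absorb coupling terms at a small penalty is the approach of Han and Yuan [7] to the sequential multi-block ADMM; see also [2], [8]. The contribution here is the short route from these ingredients to the theorem.

Sections II and III recall the problem and the algorithm. Section IV contains the convergence proof, Section V examines the bound on the penalty, and Section VI concludes. The supporting statements are proved in the Appendix.

## II. Problem Formulation

Following [1], [2], suppose that $n$ loads must absorb a change $C$ in generation. Load $i$ changes its consumption by $x_i\in[a_i,b_i]$ at a disutility $f_i(x_i)$. Together, the loads seek to solve

$$
\begin{aligned}
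\text{minimize}\quad & F(x)=\sum_{i=1}^n f_i(x_i)\\
\text{subject to}\quad & \sum_{i=1}^n x_i=C,\qquad a_i\le x_i\le b_i\quad(i=1,\dots,n).
\end{aligned}
\tag{1}
$$

We set $f_i=+\infty$ outside $[a_i,b_i]$, so the bounds need not be written again. At iteration $k$, the primal residual and the objective value are

$$
r^k=\sum_{i=1}^n x_i^k-C,\qquad p^k=F(x^k).
$$

Load $i$ obtains an estimate $\hat r_i^k$ of $r^k$ from its frequency measurements.

## III. Decentralized Multi-block ADMM

Given a penalty $\rho>0$ and initial values $x_i^0,y_i^0\in\mathbb R$, the algorithm of [2] has all loads perform the following update in parallel:

$$
\begin{aligned}
y_i^{k+1}&=y_i^k+\rho\,\hat r_i^k,\\
x_i^{k+1}&=\operatorname*{arg\,min}_{x}\Big\{f_i(x)+y_i^{k+1}x+\frac{\rho}{2}\big(x-x_i^k+\hat r_i^k\big)^2\Big\}.
\end{aligned}
\tag{2}
$$

A term independent of $x$ has been omitted from the subproblem.

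## IV. Convergence of the DM-ADMM Algorithm

The four assumptions are those of [2].

**Assumption 1.** The estimates are exact: every $\hat r_i^k$ equals $r^k$.

**Assumption 2.** All loads start from the same dual value $y^0$.

**Assumption 3.** Each $f_i$ is a proper, lower semi-continuous, convex function.

**Assumption 4.** For some $\mu>0$, $F$ is $\mu$-strongly convex; i.e., $F-\frac{\mu}{2}\|\cdot\|^2$ is convex.

By the first two assumptions, the loads share one dual sequence $y^k$. By the third, each subproblem has a unique minimizer, and $p^k$ is finite for $k\ge1$.

As in [2], let $(x^\star,y^\star)$ be a primal-dual solution of (1). That is, $x^\star$ is a minimizer with finite value $p^\star$, and the multiplier $y^\star$ satisfies

$$
F(x)+y^\star\Big(\sum_i x_i-C\Big)\ge p^\star\qquad\text{for all }x.
\tag{3}
$$

Write $d^k=x^k-x^\star$, so that $r^k=\sum_i d_i^k$. The symbol $\sum_{i\ne j}$ denotes a sum over all ordered pairs of distinct loads.

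The first statement records that $x_i^k$ is at least as good as $x_i^\star$ in the subproblem that defines $x_i^k$.

**Proposition 1.** *Under Assumptions 1–3, for every $k\ge1$,*

$$
p^k-p^\star+y^kr^k+\frac{\rho}{2}\|d^k\|^2+\rho\sum_{i\ne j}d_i^kd_j^{k-1}\le0 .
\tag{4}
$$

*Proof.* See the Appendix. ∎

The second is the usual quadratic growth of a strongly convex function. It defines the constant $\xi$, as it does in [2].

**Lemma 1.** *Under Assumptions 1–4, there is a constant $\xi>0$, for example $\xi=\mu/2$, such that the Lagrangian gap satisfies*

$$
G_k:=p^k-p^\star+y^\star r^k\ \ge\ \xi\|d^k\|^2\qquad\text{for all }k\ge1 .
\tag{5}
$$

*Proof.* See the Appendix. ∎

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and let $\xi>0$ be any constant satisfying (5). If $3(n-1)\rho<2\xi$, then $r^k\to0$, $x^k\to x^\star$, and $p^k\to p^\star$.*

*Proof.* Put $V_k=(y^k-y^\star)^2/(2\rho)$ and $\theta=(n-1)\rho/(2\xi)<1/3$. For $k\ge2$,

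$$
\begin{aligned}
G_k+V_{k+1}-V_k
&=p^k-p^\star+y^kr^k+\frac{\rho}{2}(r^k)^2\\
&\le\rho\sum_{i\ne j}\Big(\frac12 d_i^kd_j^k-d_i^kd_j^{k-1}\Big)\\
&\le\frac{(n-1)\rho}{2}\Big(2\|d^k\|^2+\|d^{k-1}\|^2\Big)\\
&\le\theta\,(2G_k+G_{k-1}).
\end{aligned}
\tag{6}
$$

The first line uses $y^{k+1}=y^k+\rho r^k$. The second uses (4) and $(r^k)^2=\|d^k\|^2+\sum_{i\ne j}d_i^kd_j^k$. The third applies $2|ab|\le a^2+b^2$ to each product, and the fourth is (5).

Since $G_k,V_k\ge0$, adding (6) over $k=2,\dots,K$ gives

$$
(1-3\theta)\sum_{k=2}^K G_k\le V_2+\theta G_1\qquad\text{for every }K\ge2.
$$

Hence $G_k\to0$. By (5), $x^k\to x^\star$. Therefore $r^k\to0$ and $p^k-p^\star=G_k-y^\star r^k\to0$. ∎

Theorem 1 contains the main theorem of [2]. There, $r^k\to0$ is proved for $\rho\le\xi/(2(n-1))$, and the other two limits for $\rho\le(\xi-\sigma)/(2(n-1))$ with $\sigma>0$. Both conditions imply $\theta\le1/4$. The first condition is missing from the printed statement of [2, Theorem 1], but the proof uses it through [2, Proposition 2]. Section V shows that the assertion $r^k\to0$ is false for unrestricted $\rho$.

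The existence of $y^\star$ is presupposed in [2], where it enters the definition of $\xi$. It can fail only in a boundary case, which (4) also settles.

**Proposition 2.** *Suppose that Assumptions 1–4 hold and that (1) has a minimizer $x^\star$ with finite value, but that no $y^\star$ satisfies (3). Then the three limits in Theorem 1 hold for every $\rho>0$.*

*Proof.* See the Appendix. ∎

## V. The Bound on the Penalty

This section is not needed for the proof of Theorem 1.

### A. An oscillating example

Let $n\ge2$, $C=0$, and $f_i(x)=\frac{\mu}{2}x^2$ on $[-1,1]$. Suppose that $(3n-4)\rho\ge2\mu$, and start from $x_i^0=1$ and $y^0=-n\rho/2$.

If every $x_i^k$ equals $s\in\{-1,1\}$ and $y^k=-sn\rho/2$, then $r^k=sn$ and $y^{k+1}=sn\rho/2$. Without its bounds, the subproblem in (2) would have the minimizer

$$
-s\,\frac{(3n-2)\rho}{2(\mu+\rho)} .
$$

The fraction is at least $1$, so $x_i^{k+1}=-s$. By induction, $r^k=(-1)^kn$ for all $k$, although Assumptions 1–4 hold.

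### B. Comparison with the PDHG bound

A small change to the proof covers every penalty below the threshold of this example. The sum of the $n$ subproblem objectives is $(\mu+\rho)$-strongly convex. By inequality (8) in the Appendix, the right-hand side of (4) can therefore be lowered to $-\frac{\mu+\rho}{2}\|d^k\|^2$.

Now replace $G_k$ by $G_k+\frac{\mu+\rho}{2}\|d^k\|^2$ and $\xi$ by $\mu+\rho/2$. The inequality in (5) and the three upper bounds in (6) remain valid. The same summation then gives all three limits whenever $3(n-1)\rho<2\mu+\rho$, that is, whenever

$$
(3n-4)\rho<2\mu .
\tag{7}
$$

The threshold (7) is a special case of the result of Ma *et al.* [6]. Indeed, with $\lambda^k=y^k+2\rho r^k$, the update (2) becomes

$$
x^{k+1}=\operatorname*{arg\,min}_x\Big\{F(x)+\lambda^k\sum_i x_i+\frac{\rho}{2}\|x-x^k\|^2\Big\},\qquad
\lambda^{k+1}=\lambda^k+\rho\,(2r^{k+1}-r^k).
$$

This is PDHG with primal step $1/\rho$ and dual step $\rho$. The condition of [6, Theorem 3.1] reads $n\rho/(\rho+\mu/2)<4/3$, which is (7). The example above is an analogue of the tightness examples for PDHG in [6], [9].

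## VI. Conclusion

The convergence theorem of Brooks, Hager, and Zhu follows from one comparison of subproblem values and one telescoping sum. The argument gives all three limits at once, removes the slack parameter, and allows a larger penalty. In Theorem 1, convexity serves only to provide the subproblem minimizers and the growth bound (5). The theorem therefore also holds for nonconvex disutilities with these two properties. As in [2], the analysis assumes exact estimates of the mismatch, and noisy estimates are not treated here.

## Appendix

*Proof of Proposition 1.* Let $s_i=\sum_{j:\,j\ne i}d_j^{k-1}$. By (2), $x_i^k$ minimizes $f_i(x)+y^kx+\frac{\rho}{2}(x-x_i^\star+s_i)^2$. Subtracting the value at $x_i^\star$ from the value at $x_i^k$ gives

$$
f_i(x_i^k)-f_i(x_i^\star)+y^kd_i^k+\frac{\rho}{2}(d_i^k)^2+\rho\,d_i^ks_i\le0 .
$$

The sum over $i$ is (4). ∎

*Proof of Lemma 1.* If $z$ minimizes a proper $m$-strongly convex function $h$, then for $0<t<1$,

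$$
h(z)\le h\big((1-t)z+tx\big)\le(1-t)h(z)+t\,h(x)-\frac m2\,t(1-t)\|x-z\|^2 .
$$

Subtracting $h(z)$, dividing by $t$, and letting $t\to0$ gives

$$
h(x)-h(z)\ge\frac m2\|x-z\|^2 .
\tag{8}
$$

Apply this at $x=x^k$ to the left-hand side of (3), which is $\mu$-strongly convex and attains its minimum $p^\star$ at $x^\star$. ∎

*Proof of Proposition 2.* Let $D_i$ be the interval on which $f_i$ is finite. By Assumptions 3 and 4, $F$ is bounded below. Hence $v(c)=\inf\{F(x):\sum_i x_i=c\}$ is a finite convex function on the interval $D=D_1+\dots+D_n$. If $C$ were interior to $D$, a supporting line of $v$ at $C$ would give (3). So $C$ is an endpoint of $D$. After reversing the signs of $x$, $y$, and $C$ if necessary, it is the left endpoint, and then $x_i^\star=\min D_i$ for every $i$.

For $k\ge1$ we thus have $0\le d_i^k\le r^k$ and $y^{k+1}\ge y^k$. Inequality (4), whose proof does not involve $y^\star$, gives

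$$
p^k+y^kr^k\le p^\star\qquad(k\ge2).
$$

If $y^k$ is bounded, it converges, and $r^k=(y^{k+1}-y^k)/\rho\to0$. Otherwise $y^k\to\infty$, and for large $k$ we have $0\le r^k\le(p^\star-\inf F)/y^k\to0$. In both cases $x^k\to x^\star$. Finally, $p^k\le p^\star-y^1r^k$ gives $\limsup p^k\le p^\star$, and lower semi-continuity gives $\liminf p^k\ge p^\star$. ∎
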